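# How Much Can Referrals Raise? Crowdfunding of Public Projects with Private Values, Costly Referrals and False Names

Claude

*Autonomous unpublished manuscript*

**Abstract.** Civic crowdfunding campaigns grow through referrals. Chandra, Gujar and Narahari proposed referral mechanisms that fund a project whenever its total value is high enough. Their equilibria rely on contributions coordinated on the realized values, on free referrals, and on genuine identities. We drop all three requirements. Agents are risk neutral, their private values are i.i.d. with a continuous positive density on $[0,1]$, the campaign starts from one agent, and each referral costs $c$. Let $\sigma^2$ be the variance of the ironed virtual value. We prove that on every sufficiently large connected network, a sponsor who breaks even in expectation can fund a project of cost $h$ with optimal probability
$$1-4ch/\sigma^2+O(c),$$
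as $c\to0$ with $4ch/\sigma^2<1$ fixed. If the hazard rate is monotone, this optimum is attained by an exactly false-name-proof mechanism that does not know the network. It combines referral bonuses with a prediction market run in reverse, and it is individually rational in expectation. Without the hazard rate condition, it attains the same formula with the squared mean value in place of $\sigma^2$. On infinite networks, a variant needs no sponsor: it never runs a deficit, and for monotone hazard rates and $4ch/\sigma^2<1/4$ it succeeds with probability $1-\sqrt{4ch/\sigma^2}-O(c)$.

## 1 Introduction

A civic crowdfunding platform asks citizens to pay for a project that they will enjoy whether or not they pay. Most of them hear about it from someone they know. A campaign that spreads this way has four stages:

1. *The project is posted.* Its cost $h$ is the provision point.
2. *Agents respond.* Each agent who is reached decides how much support to give.
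3. *Agents refer.* At some effort, they bring in their neighbors.
4. *The campaign ends.* The project is provisioned or dropped, and accounts are settled.

Chandra, Gujar and Narahari [4] introduced *Referral-Embedded Provision Point Mechanisms* (REPPM) for this process. They wanted funding to depend on the whole population, including agents who are initially unaware of the campaign. We determine how far any mechanism can go toward that goal when values are private. We then give two mechanisms that reach the limit. **REPP-W** is built on a random walk and needs verified identities. **REPP-M** is built on a market, needs no verification, and reaches the limit when the hazard rate is monotone.

## 2 Problem Statement, Related Work, Our Contributions

**Problem Statement:** In the equilibria of [4], contributions add up to exactly $h$, and the sponsor's bonuses are never paid. Three obstacles separate this outcome from an actual campaign.

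1. **Challenge-1:** agents do not know each other's values, so they cannot coordinate on them.
2. **Challenge-2:** a referral takes effort, and a bonus that is never paid does not reward it.
3. **Challenge-3:** the platform does not know the network, so an agent can refer false identities of his own.

Given these obstacles, how large a project can be funded, with what probability, and by which mechanism?

**Challenges in Designing Referrals with Private Values:** An agent pays only for influence over the decision. Charging different types different amounts calls for a convex price of influence, which an agent would like to evade by splitting his purchase among several names. The campaign must also pass through agents who do not value the project. They must be compensated for referring, and false names can collect that compensation.

**Related Work in Crowdfunding:** The provision point mechanism [2] was augmented with refund bonuses in [21] and with prediction market securities in [3]. The mechanisms of [4] build on both.

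With private values and a fixed population of $n$ agents, the analysis through virtual values goes back to [10,17]. Mailath and Postlewaite [15] and Hellwig [12] showed that voluntary payments grow only like $\sqrt n$. Our Theorem 1 carries their reasoning over to a population that is recruited adaptively and at a cost. Costly sequential contact has been studied for auctions [7] and for common-interest voting [9], and stopping a walk at two barriers is Wald's idea [19].

**Related Work in Referral Mechanisms:** False-name-proof rewards are known for propagation, queries and marketing [1,6,8], for diffusion auctions [5,20], and for excludable public goods [16]. Our model of false names follows [5,20].

REPP-M borrows path independence from Hanson's market scoring rules [11], a quadratic price of influence from quadratic voting [13], and the idea of insuring voters against the decision from Thompson [18]. The closest use of such ideas against false names is by Lenzi [14]. He obtains a quadratic cost from outcome-dependent transfers under a restricted family of beliefs, and deters extra accounts by a scale factor that grows with their number. His model has no project cost and no referrals.

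We know of no earlier work that determines the optimal funding probability under costly referrals, with or without false names.

**Our Contributions:** Assume the value distribution has a continuous positive density, except where stated otherwise. Let $\mu$ be its mean and put $K=\sigma^2/(4c)$. The probabilities below hold up to $O(c)$.

- *The limit.* On any network, no equilibrium of any mechanism that breaks even succeeds with probability above $(1-h/K)_+$ (Theorem 1). REPP-W attains this on every large connected network, with full refunds on failure (Theorem 2).
- *False names cost nothing under a monotone hazard rate.* REPP-M attains the same limit and is exactly false-name-proof, even against adaptive attacks. For every nondegenerate distribution on $[0,1]$ it attains $1-4ch/\mu^2$ (Theorem 3 and Corollary 2). This is our main result.
- *The value of a sponsor.* Under a monotone hazard rate, on infinite networks and for $h<K/4$, REPP-M attains $1-\sqrt{h/K}$ without ever running a deficit. On a path, this is optimal among false-name-proof mechanisms with public histories and no payment lotteries (Theorem 4).
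- *Some distributional condition is needed.* With values in $\{0,1\}$, on a path with public histories, false names reduce the fundable cost from order $\mu/c$ to order $\mu^2/c$ (Theorem 5).

Section 3 gives the model, and Section 4 proves the limit. Sections 5 and 6 analyze the two mechanisms. Section 7 treats the two cases in which false names constrain the designer.

## 3 Notation, Setup, and Assumptions

**Notation:** The agents are the vertices of a finite or countable connected graph. Agent $i$ has value $\theta_i$ and makes net payment $x_i$, which may be negative. The platform collects $\chi=\sum_i x_i$. The indicator of provision is $Y$, the success probability is $q=\mathbb EY$, and $\tau$ agents are reached in all.

**Assumption-1:** Values are private and i.i.d. with a nondegenerate law $F$ on $[0,1]$ of mean $\mu$. They are independent of the network and of all other randomness.

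**Assumption-2:** One agent, the *seed*, is reached for free. Any other agent is reached when a reached neighbor refers him, at cost $c>0$ to that neighbor. Agents know which of their neighbors have been reached.

**Assumption-3:** An agent neither acts nor pays before he is reached. Once reached, he may decline, in which case he pays nothing and refers nobody.

**Assumption-4:** Agent $i$ maximizes the expectation of $\theta_iY-b_i$. His *burden* $b_i$ is $x_i$ plus his referral costs.

A *mechanism* is any game consistent with these assumptions. It may be randomized and may conceal information. We consider Bayes–Nash equilibria with $\mathbb E\tau<\infty$ and $\mathbb E\sum_i|x_i|<\infty$.

**Definition 1.** An equilibrium is *self-financing* if $\mathbb E\chi\ge qh$, so that a sponsor who takes the balance breaks even. It is *riskless* if $\chi\ge hY$ always.

An agent is *honest* if he reports his true value and, whenever asked to refer, refers an unreached neighbor if he has one.

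**Definition 2.** A mechanism is *false-name-proof* if honest play is an equilibrium even when each agent has an arbitrary finite stock of free false identities. Whenever one of his identities is asked to refer, he may present a false one. He controls its actions and bears its payments. Other agents do not know his false identities and so do not refer them.

**Virtual values:** Call $F$ *smooth* if it has a continuous positive density $f$ on $[0,1]$. For smooth $F$ put
$$\rho=(1-F)/f,\qquad \varphi(\theta)=\theta-\rho(\theta).$$
By Fubini, $\mathbb E\rho=\mu$ and $2\mathbb E[\theta\rho]=\mathbb E\theta^2$. Hence $\mathbb E\varphi=0$ and $\mathbb E\varphi^2=\mathbb E\rho^2$. The law has a *monotone hazard rate* (MHR) if $\rho$ is nonincreasing.

The ironed virtual value $\bar\varphi$ is the $L^2(F)$ projection of $\varphi$ onto the cone of nondecreasing functions. It is bounded, because truncating to the range of $\varphi$ cannot increase the distance. The projection inequality gives $\mathbb E[\varphi y]\le\mathbb E[\bar\varphi y]$ for nondecreasing $y$, with equality for constants and for $y=\bar\varphi$. Define
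$$\sigma^2=\mathbb E\bar\varphi^2,\qquad K=\frac{\sigma^2}{4c}.$$
Taking $y=\theta$ shows that $\sigma>0$. Under MHR, $\bar\varphi=\varphi$.

**Lemma 1 (Myerson [17]).** *Let $F$ be smooth and $Q$ bounded. Suppose $\theta Q(\theta)-T(\theta)\ge\theta Q(z)-T(z)$ for all $\theta,z\in[0,1]$. Then $Q$ is nondecreasing, $T(\theta)=T(0)+\theta Q(\theta)-\int_0^\theta Q$, and*
$$\mathbb ET=T(0)+\mathbb E[\varphi Q]\le T(0)+\mathbb E[\bar\varphi Q].$$

## 4 The Limit of Referral-Embedded Mechanisms

**Theorem 1.** *Let $F$ be smooth. In every equilibrium of every mechanism on every network, even with a known network and verified identities,*
$$\mathbb E\chi\le Kq(1-q)+c. \tag{1}$$
*A self-financing equilibrium therefore has $q\le(1-h/K)_++2c/\sigma$.*

*Proof.* Step 1 bounds each agent's burden. Step 2 finds the variance of the sum of these bounds. Step 3 optimizes the length of the campaign.

**Step 1.** Let $R_i$ be the indicator that $i$ is reached. It does not depend on his value or strategy, and neither does the outcome when $R_i=0$. Put
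$$Q(z)=\mathbb E[YR_i\mid\theta_i=z],\qquad T(z)=\mathbb E[b_i\mid\theta_i=z].$$
Any type can imitate the whole strategy of any other, so Lemma 1 applies. Type $0$ can decline, so $T(0)\le0$. Thus $\mathbb Eb_i\le\mathbb E[YR_i\bar\varphi(\theta_i)]$.

Let $S=\sum_iR_i\bar\varphi(\theta_i)$. At least $\tau-1$ referrals are made, so summing over agents gives
$$\mathbb E\chi+c(\mathbb E\tau-1)\le\mathbb E[YS].$$

**Step 2.** Condition on all randomness other than the values, and list the agents in the order reached. The first $k$ values determine whether another agent is reached, and who he is. His value is therefore a fresh draw from $F$. Wald's identities give $\mathbb ES=0$ and $\mathbb ES^2=\sigma^2\mathbb E\tau$.

**Step 3.** By the Cauchy–Schwarz and AM–GM inequalities,
$$\mathbb E[YS]=\mathbb E[(Y-q)S]\le\sqrt{q(1-q)\sigma^2\mathbb E\tau}\le Kq(1-q)+c\,\mathbb E\tau .$$
This proves (1). If $\mathbb E\chi\ge qh$, then $q(q-1+h/K)\le c/K=(2c/\sigma)^2$, which gives the last claim. ∎

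**Explanation:** Reaching $n$ agents yields revenue of order $\sigma\sqrt n$ at a cost of $cn$. So a project costing more than $K$ almost never succeeds, however large its total value. With $m$ free seeds, the same proof replaces the last term of (1) by $mc$.

## 5 Embedding Referrals in a Random Walk: REPP-W

### 5.1 The Referral Walk

An *influence function* is a nondecreasing $w:[0,1]\to\mathbb R$ with $\mathbb Ew=0$. Write
$$V=\mathbb Ew^2,\quad \beta=\max|w|,\quad U(\theta)=\int_0^\theta w,\quad t(\theta)=\theta w(\theta)-U(\theta),\quad \bar t=\mathbb Et .$$
We require $V,\bar t>0$. Directly from the definitions,
$$t(z)=\int_0^z\big(w(z)-w(s)\big)ds,\qquad U(\theta)-\big(\theta w(z)-t(z)\big)=\int_z^\theta\big(w(s)-w(z)\big)ds\ge0. \tag{2}$$

Both mechanisms use the following procedure. Its parameters are a step size $\varepsilon\in(0,1)$, a starting price $q\in(\varepsilon\beta,1-\varepsilon\beta)$, and a cap $n\le\infty$.

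1. The price $p$ starts at $q$. Each identity reached, beginning with the seed, sees the history and may *register* a report $z\in[0,1]$. This moves the price to $p+\varepsilon w(z)$.
2. If $p\notin(\varepsilon\beta,1-\varepsilon\beta)$, or $n$ identities have registered, the campaign *closes*. The project is then provisioned with probability $p$.
3. Otherwise the platform turns to the most recently registered identity that has not yet passed. That identity either refers someone or passes.
4. If someone declines, or all identities have passed, the campaign is *cancelled* and $Y=0$.

The price always stays in $(0,1)$. Honest play is a depth-first search, so it never causes cancellation on a connected network with at least $n$ agents. Write $p_{\rm end}$ for the last price, and put
$$\delta=\varepsilon(\beta+1),\qquad n_0=\Big\lceil\frac1{2\varepsilon^2V}\Big\rceil\Big\lceil\log_2\frac1\varepsilon\Big\rceil .$$

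**Lemma 2.** *Suppose the network has at least $n\ge n_0$ agents and play is honest.*

*(a) The price is the conditional success probability, and*
$$\varepsilon^2V\,\mathbb E\tau=\mathbb E(p_{\rm end}-q)^2\ge q(1-q)-\delta .$$

*(b) If $0<\lambda<1$ and $4\delta\le(1-\lambda)^2$, then $q=1-\lambda-2\delta/(1-\lambda)$ is a valid starting price, and $\mathbb E(p_{\rm end}-q)^2\ge\lambda q$.*

*Proof.* The price is a martingale in $[0,1]$ with step variance $\varepsilon^2V$. Optional stopping gives the first claim and the equality in (a). It also shows that the uncapped walk, from any price, has mean exit time at most $1/(4\varepsilon^2V)$.

By Markov's inequality, each block of $\lceil1/(2\varepsilon^2V)\rceil$ steps ends the walk with conditional probability at least $1/2$. So the cap binds with probability at most $\varepsilon$. When it does not bind, $p_{\rm end}(1-p_{\rm end})\le\varepsilon\beta$. Now use
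$$\mathbb E(p_{\rm end}-q)^2=q(1-q)-\mathbb E[p_{\rm end}(1-p_{\rm end})].$$

In (b), $q\ge(1-\lambda)/2\ge2\delta$ and $1-q\ge2\delta$, so $q$ is valid. Finally, $q(1-q)-\delta=\lambda q+\delta\big(2q/(1-\lambda)-1\big)\ge\lambda q$. ∎

### 5.2 Equilibrium Analysis of REPP-W

REPP-W runs the walk with $\varepsilon=2c/\bar t$. An agent who reports $z$ at price $p$ pledges
$$\frac{\varepsilon t(z)}{p+\varepsilon w(z)},$$
which is collected only if the project is provisioned. The sponsor pays him $c$ for each agent he refers who registers.

**Theorem 2.** *Suppose identities are verified and the network has at least $n\ge n_0$ agents. Then honest play is an equilibrium of REPP-W, an honest agent never has negative utility, and*
$$\mathbb E\chi=\frac{\bar t^{\,2}}{4cV}\,\mathbb E(p_{\rm end}-q)^2+c .$$

*Proof.* We check pledges, then incentives, then revenue.

**Step 1.** By (2), $0\le t(\theta)\le\theta(w(\theta)+\beta)$. Since $p>\varepsilon\beta$, an honest pledge is at most $\theta$. Referral costs are reimbursed exactly.

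**Step 2.** Suppose an agent reports $z$ and the others are honest. The later price is a martingale however he refers, so the success probability is at most $p+\varepsilon w(z)$. By (2), his expected utility is at most
$$\max\{0,\ \theta p+\varepsilon(\theta w(z)-t(z))\}\le\theta p+\varepsilon U(\theta).$$
Here $\theta p+\varepsilon U(\theta)\ge\theta(p-\varepsilon\beta)\ge0$. Honest play attains this bound, and declining gives $0$.

**Step 3.** Each agent reached pays $\varepsilon\bar t=2c$ in expectation. Hence $\mathbb E\chi=2c\,\mathbb E\tau-c(\mathbb E\tau-1)$. Substitute Lemma 2(a). ∎

Take $w=\bar\varphi$, for which $\bar t=\mathbb E[\varphi\bar\varphi]=\sigma^2=V$. The coefficient in Theorem 2 is then $K$, and Lemma 2(b) and Theorem 1 give the following.

**Corollary 1.** *Fix a smooth $F$ and $\lambda\in(0,1)$, and let $h=\lambda K$. As $c\to0$, on every connected network with at least $n_0=O(c^{-2}\log(1/c))$ agents, the optimal self-financing success probability is $1-4ch/\sigma^2+O(c)$. The constants depend only on $F$ and $\lambda$.*

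**Explanation:** For uniform values $\sigma^2=1/3$, so the optimum is about $1-12ch$. The shape of the network plays no role. REPP-W spends about half of all pledges on referrals.

## 6 Embedding Referrals in a Reversed Market: REPP-M

In REPP-W, a false name collects the reward $c$ and buys influence afresh. REPP-M keeps the walk and changes the payments.

Choose a nonincreasing $g:[0,1]\to[0,\infty)$ with $\mathbb Eg=\mu$, and set
$$w(z)=z-g(z),\qquad \kappa=2\bar t-V,\qquad \varepsilon=\frac{2c}{\kappa},\qquad K_g=\frac{\kappa}{4c}=\frac1{2\varepsilon}.$$
We require $\kappa>0$.

Consider an identity $v$ with report $z_v$, and put $w_v=w(z_v)$. Let $A_v$ be the sum of $w_j$ over all identities that register after $v$. Let $D_v$ be the same sum over the proper descendants of $v$ in the referral tree. When the campaign closes or is cancelled, $v$ makes two payments, either of which may be negative:

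- to the platform, the *market payment*
$$\varepsilon\big(\tfrac12w_v^2+w_vA_v\big);\tag{3}$$
- to its referrer, the *referral bonus*
$$B_v=\varepsilon\big(t(z_v)-\tfrac12w_v^2+g(z_v)D_v\big).\tag{4}$$

The seed pays its bonus to the platform.

Payment (3) is a purchase of $w_v$ securities on the project's failure. They are bought at one minus the midpoint of $v$'s own price move, and redeemed at $1-p_{\rm end}$. Buying them makes failure less likely and so *lowers* their price, which is the reverse of an ordinary prediction market.

Descendants register consecutively, so $\varepsilon A_v$ and $\varepsilon D_v$ are differences of prices. Each of (3) and (4) therefore stays bounded as $c\to0$.

### 6.1 Impact of the Two Payments

Define
$$\Gamma(W,z)=\tfrac12W^2+t(z)-\tfrac12w(z)^2+g(z)\big(W-w(z)\big).$$
We will see that an agent whose first report is $z$, and whose identities have total influence $W$, pays $\varepsilon\Gamma(W,z)$ up to terms of mean zero. The number of his identities does not enter.

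**Lemma 3.** *For all $\theta,z\in[0,1]$ and $W\in\mathbb R$,*
$$\Gamma(W,z)\ge\tfrac12\big(W+g(z)\big)^2\qquad\text{and}\qquad \theta W-\Gamma(W,z)\le U(\theta).$$
*The second inequality is an equality when $z=\theta$ and $W=w(\theta)$.*

*Proof.* Since $w(z)+g(z)=z$,
$$\Gamma(W,z)=\tfrac12\big(W+g(z)\big)^2+t(z)-\tfrac12z^2 .$$
Because $g$ is nonincreasing, $w(s')-w(s)\ge s'-s$ whenever $s'\ge s$. Thus (2) gives
$$t(z)\ge\tfrac12z^2,\qquad U(\theta)\ge\theta w(z)-t(z)+\tfrac12(\theta-z)^2 .$$
The first of these proves the first claim. For the second claim, $\theta W-\Gamma(W,z)$ is maximized at $W=\theta-g(z)$, where it equals $\theta w(z)-t(z)+\frac12(\theta-z)^2$. Finally, $\Gamma(w(\theta),\theta)=t(\theta)$ gives the equality case. ∎

### 6.2 Equilibrium Analysis of REPP-M

**Theorem 3.** *Let $F$ be any nondegenerate law on $[0,1]$, and let $g$ be as above. On every connected network with at least $n\ge n_0$ agents, REPP-M is false-name-proof, even against an agent who knows the network and adapts to the entire history. Under honest play,*
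$$\mathbb E\chi=K_g\,\mathbb E(p_{\rm end}-q)^2+c .\tag{5}$$
*Under any play in which the seed reports $z$,*
$$\chi\ge K_g\big(p_{\rm end}-q+\varepsilon g(z)\big)^2 .\tag{6}$$

*Proof.* Step 0 describes a general deviation. Step 1 computes its payoff exactly. Step 2 shows that the terms due to other agents have mean zero. Step 3 compares the deviation with honest play, and Step 4 computes the revenue.

**Step 0.** Fix an agent of value $\theta$ who is reached at price $p$, and let all others be honest. Declining gives him $0$, so suppose he registers as $v$ with report $z$. Let

- $I$ be the set of his registered identities, with $W_I=\sum_{j\in I}w_j$;
- $H$ be the set of other agents who register after $v$;
- $H_0\subseteq H$ be those referred directly by a member of $I$.

These sets are random. Honest agents refer only real, unreached agents. So every member of $I\setminus\{v\}$ has its referrer in $I$ and descends from $v$. For the same reason, every proper descendant of a member of $H_0$ lies in $H\setminus H_0$.

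**Step 1.** For $j\in H$, let $W_I^{<j}$ be the total influence of the members of $I$ registered before $j$. The market payments of $I$ add up to
$$\varepsilon\Big(\tfrac12W_I^2+\sum_{j\in H}w_jW_I^{<j}\Big).$$

Bonuses paid within $I$ cancel. The agent still pays $B_v$. For each $j\in H_0$ he receives $B_j$ and bears the cost $c=\varepsilon\kappa/2$. Writing $j\succ v$ when $j$ is a proper descendant of $v$, we have
$$D_v=W_I-w(z)+\sum_{j\in H}w_j\mathbf 1\{j\succ v\}.$$

Put $\gamma_j=g(z_k)$ if $j\succ k$ for some $k\in H_0$, and $\gamma_j=0$ otherwise. By Step 0 there is at most one such $k$. Collecting terms, the agent's burden $b$ satisfies
$$\theta p_{\rm end}-b=\theta p+\varepsilon\big(\theta W_I-\Gamma(W_I,z)\big)+\varepsilon\sum_{j\in H}\xi_j, \tag{7}$$
where
$$\xi_j=w_j\Big(\theta-W_I^{<j}-g(z)\mathbf 1\{j\succ v\}+\gamma_j\Big)+\mathbf 1\{j\in H_0\}\Big(t(\theta_j)-\tfrac12w_j^2-\tfrac12\kappa\Big).$$

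**Step 2.** The coefficient of $w_j$ and the indicator of $j\in H_0$ are determined before $j$ reports. His report is a fresh draw from $F$. Since $\mathbb Ew=0$ and $\bar t-V/2=\kappa/2$, the $\xi_j$, taken in order of registration, are martingale differences. They are uniformly bounded, because the agent has at most some finite number $m$ of identities.

The partial sums of $w_j$ over $H$ form a martingale with step variance $V$. They are bounded by $1/\varepsilon+m\beta$, since the price stays in $(0,1)$. Hence $\mathbb E|H|<\infty$, even when $n=\infty$. Optional stopping gives $\mathbb E\sum_{j\in H}\xi_j=0$.

**Step 3.** Given the play, the success probability is $p_{\rm end}$ if the campaign closes and $0$ if it is cancelled. By (7), Step 2 and Lemma 3, the agent's expected utility is at most
$$\theta p+\varepsilon U(\theta).$$
Honest play has $z=\theta$, $W_I=w(\theta)$ and no cancellation, so it attains this bound. The bound is nonnegative, so declining is no better.

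**Step 4.** Let $W=(p_{\rm end}-q)/\varepsilon$ be the total influence of all identities. The market payments sum to $\varepsilon W^2/2$, and all bonuses cancel except the seed's. Thus
$$\chi=K_g(p_{\rm end}-q)^2+B_{\rm seed}=\varepsilon\,\Gamma(W,z).$$
Under honest play, $D_{\rm seed}$ has mean zero given $z$. So $\mathbb EB_{\rm seed}=\varepsilon\kappa/2=c$, which proves (5). Lemma 3 gives (6). ∎

**Corollary 2.** *Let $c\to0$ with $F$ and $ch$ fixed. On every connected network with at least $n_0=O(c^{-2}\log(1/c))$ agents, REPP-M is false-name-proof and self-financing with the following success probabilities, whenever their leading terms are positive.*

*(a) For smooth MHR laws: $1-4ch/\sigma^2-O(c)$. This is optimal up to $O(c)$ among all mechanisms, including those that verify identities and know the network.*

*(b) For every nondegenerate law on $[0,1]$: $1-4ch/\mu^2-O(c)$. The constant $4$ cannot be lowered uniformly over $F$.*

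*Proof.* For (a), take $g=\rho$. Then $w=\varphi$ and $\bar t=V=\kappa=\sigma^2$. For (b), take $g\equiv\mu$. Then $t(\theta)=\theta^2/2$ and $\kappa=\mathbb E\theta^2-\operatorname{Var}\theta=\mu^2$. In both cases, apply (5) and Lemma 2(b) with $\lambda=h/K_g$.

Theorem 1 gives optimality in (a). For sharpness in (b), take $f\propto e^{-\alpha\theta}$ on $[0,1]$. Then $\sigma^2\le\mathbb E\rho^2\le\alpha^{-2}$, while $\alpha\mu\to1$ as $\alpha\to\infty$. Apply Theorem 1 again. ∎

**Explanation:** Against price moves made by his descendants, an honest agent holds $w(\theta)$ securities through the market and $g(\theta)$ through the referral bonus. The total is exactly $\theta$, so he is fully insured against those moves. This is the counterpart of the indifference between funded and unfunded utility in [3,4].

By reporting $z$ instead, he leaves $\theta-z$ uninsured, and false names can then earn him $\varepsilon(\theta-z)^2/2$. Monotonicity of $g$ makes the false report cost at least that much. For the optimal influence function, this monotonicity is precisely MHR.

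## 7 Impact of False Names on the Sponsor and on Skewed Values

A mechanism meant for all networks must work on the infinite path that starts at the seed. We prove two upper bounds there.

**Definition 3.** In a *public path mechanism*, identities $1,2,\dots$ report values in turn, each seeing all earlier reports and coin flips. After each report, the mechanism either ends or asks that identity to refer. We require false-name-proofness, and the integrability conditions of Section 3, from every history. The mechanism is *lottery-free* if stopping and payments depend on the reports alone. The final provision decision may still be random.

REPP-M on the path is a lottery-free public path mechanism.

### 7.1 Crowdfunding Without a Sponsor

**Theorem 4.** *(a) On an infinite connected network, suppose $h>0$ and $2\sqrt{h/K_g}+3\varepsilon\beta\le1$. Run REPP-M with $n=\infty$ and*
$$q=1-\sqrt{h/K_g}-\varepsilon\beta .$$
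*Then honest play is a false-name-proof equilibrium with success probability $q$. Moreover, $\chi\ge hY$ at the end of the campaign, however the agents behave.*

*(b) Let $F$ be smooth and $0<h<K$. Every riskless, lottery-free public path mechanism has*
$$q\le1-\sqrt{h/K}+\max|\bar\varphi|/K .$$

*Proof of (a).* The equilibrium claim follows from Theorem 3 and Lemma 2. By (6), $\chi\ge0$ always. Provision requires the campaign to close at one of the two barriers. Note that $0\le g\le g(0)\le\beta$.

At the upper barrier, $p_{\rm end}-q+\varepsilon g(z)\ge\sqrt{h/K_g}$. At the lower barrier, $q-p_{\rm end}-\varepsilon g(z)\ge q-2\varepsilon\beta\ge\sqrt{h/K_g}$. In both cases (6) gives $\chi\ge h$. ∎

Part (b) is proved in Appendix A.1.

**Explanation:** Under MHR we can take $K_g=K$, so the two parts agree up to $O(c)$. Within this class of mechanisms, a sponsor who merely breaks even *squares* the failure probability. For $h=K/100$, it falls from about $10\%$ to about $1\%$.

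### 7.2 Projects with Rare Supporters

**Theorem 5.** *Let $\theta=1$ with probability $\mu\in(0,1/8]$, and $\theta=0$ otherwise. Every public path mechanism, with or without lotteries, has*
$$\mathbb E\chi\le15\mu^2q(1-q)/c+1 .$$

The proof is in Appendix A.2.

**Explanation:** Take $q=1/2$. With verified identities, REPP-W with $w=\mathbf 1\{\theta=1\}-\mu$ has $\bar t=\mu$ and $V=\mu(1-\mu)$. It finances a cost of at least $\mu/(8c)-O(1)$. With false names, Theorem 5 allows at most $7.5\mu^2/c+2$, and REPP-M finances $\mu^2/(8c)-O(1)$. So for public path mechanisms, false names can cost an unbounded factor, and Corollary 2(b) then has the right order.

## 8 Conclusion

With private values and referral cost $c$, the capacity of a referral campaign is $\sigma^2/(4c)$ on every large connected network. Under a monotone hazard rate, it can be reached without verifying a single identity. The tools that achieve this are the two that [4] brought together: securities and referral bonuses.

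| Identities | Budget | Success probability, up to $O(c)$ | Conditions | Optimal among |
|---|---|---|---|---|
| Verified | Self-financing | $1-4ch/\sigma^2$ | Smooth $F$ | All mechanisms |
| False names | Self-financing | $1-4ch/\sigma^2$ | Smooth MHR | All mechanisms |
| False names | Self-financing | $1-4ch/\mu^2$ | Nondegenerate $F$ | Guarantee only |
| False names | Riskless | $1-\sqrt{4ch/\sigma^2}$ | Smooth MHR, $h<K/4$, infinite network | Lottery-free public path mechanisms |

*Table 1. Key results.*

These results have limits. Honest play is a weak equilibrium, and we claim neither uniqueness nor resistance to coalitions. Unlike REPP-W, REPP-M can leave an agent with a loss when the project fails. It remains open whether optimality, false-name-proofness and full refunds can be combined on all networks. The exact false-name-proof capacity without MHR is also open.

## Appendix

### A.1 Worst Case Analysis Without a Sponsor: Proof of Theorem 4(b)

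Step 1 defines a running balance, which false names bound from below. Step 2 compares its growth with a quadratic potential. Step 3 applies optional stopping.

Here $\beta=\max|\bar\varphi|$ and $r=1-\sqrt{h/K}$. Let $\mathbb E_k$ denote expectation under honest play given the first $\min(k,\tau)$ reports. Put $p_k=\mathbb E_kY$ and $\Delta_k=p_{k+1}-p_k$.

**Step 1.** Define
$$Z_k=\mathbb E_k\sum_{j\le\min(k,\tau)}x_j+c\,\mathbf 1\{\tau>k\},\qquad Z_0=c .$$
Let $u\ge0$ be the honest utility of a seed of value $0$. This seed can produce any first $k$ reports himself and then, if asked, refer his real neighbor. Doing so earns him $-Z_k$. Hence $Z_k\ge-u$ for all $k\ge1$.

On $\{\tau>k\}$, Lemma 1 applies to the next agent, since he sees the history. It gives
$$\mathbb E_k[Z_{k+1}-Z_k]=\mathbb E_kb_{k+1}-c\le\mathbb E_k[\bar\varphi(\theta_{k+1})\Delta_k]-c-u\,\mathbf 1\{k=0\}. \tag{8}$$

**Step 2.** Let $\Psi(p)=K(p-r)_+^2$, so that $\Psi(1)=h$. Suppose $p\ge r+\beta/(2K)$ and $|y|\le\beta$. The convex function $\Psi$ lies above its tangent at the point $p+y/(2K)\ge r$. So for every real $\Delta$,
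$$\Psi(p+\Delta)\ge\Psi(p)+\big(\Psi'(p)+y\big)\Delta-\frac{y^2}{4K}.$$
Take $y=\bar\varphi(\theta_{k+1})$ and $\Delta=\Delta_k$. We have $\mathbb E_k\Delta_k=0$ and $\sigma^2/(4K)=c$. Thus, whenever $\tau>k$ and $p_k\ge r+\beta/(2K)$,
$$\mathbb E_k[\Psi(p_{k+1})-\Psi(p_k)]\ge\mathbb E_k[\bar\varphi(\theta_{k+1})\Delta_k]-c. \tag{9}$$

**Step 3.** We may assume $q\ge r+\beta/(2K)$. Let $\nu\ge1$ be the first $k$ with $k=\tau$ or $p_k<r+\beta/(2K)$. The process $Z$ is uniformly integrable, since $|Z_k|\le c+\mathbb E_k\sum_j|x_j|$. By (8), (9) and optional stopping,
$$\mathbb E[Z_\nu-\Psi(p_\nu)]\le c-\Psi(q)-u .$$

If $p_\nu<r+\beta/(2K)$, Step 1 gives $Z_\nu-\Psi(p_\nu)\ge-u-\beta^2/(4K)$. Otherwise the campaign has ended with positive provision probability. Payments are lottery-free and riskless, so $Z_\nu=\chi\ge h\ge\Psi(p_\nu)$, and the same lower bound holds.

Therefore $K(q-r)^2\le c+\beta^2/(4K)\le\beta^2/(2K)$, and so $q\le r+\beta/K$. ∎

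### A.2 Worst Case Analysis with Rare Supporters: Proof of Theorem 5

Step 1 records the ordinary incentive constraints. Step 2 adds the constraint from one self-referral. Step 3 uses it to bound the length of the campaign, and Step 4 bounds the revenue.

**Step 1.** Let $s$ be a history at which a new identity is about to report. Let $P_s(z)$ and $T_s(z)$ be the success probability and his expected burden after report $z\in\{0,1\}$, with honest play thereafter. Put
$$J_s=P_s(1)-P_s(0),\qquad L_s=J_s-\big(T_s(1)-T_s(0)\big).$$
Truthfulness gives $0\le L_s\le J_s$, and participation gives $T_s(0)\le0$. So his expected burden is at most $\mu J_s$. Averaged over his value, his honest utility is
$$\bar u_s=-T_s(0)+\mu P_s(0)+\mu L_s .$$
The success probability at $s$ is $p_s=P_s(0)+\mu J_s$. Hence $\bar u_s-\mu p_s\ge\mu L_s-\mu^2J_s$.

**Step 2.** Consider the following deviation. The agent reports $0$. If asked to refer, he presents a false identity, which reports his true value and then plays honestly.

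Let $\mathbb E^0$ average over the mechanism's coins after the report $0$. Let $C$ indicate that the campaign continues, and let $s'$ be the next history. Averaged over the agent's value, the false identity's report has law $F$. So the deviation earns on average
$$-T_s(0)+\mu P_s(0)+\mathbb E^0\big[C\,(c+\bar u_{s'}-\mu p_{s'})\big].$$
This is at most $\bar u_s$. Setting $y_s=\mu^2J_s/c$ and $d_s=\mu^2L_s/c\le y_s$, we obtain
$$d_s\ge\mathbb E^0\big[C\,(\mu+d_{s'}-\mu y_{s'})\big]. \tag{10}$$

**Step 3.** Put $e_s=\min(d_s,1/4)$. For $0\le d\le y$,
$$\min(\mu+d-\mu y,\ 1/4)\ge\min(d,1/4)+\mu(1-8y).$$
This is clear for the first entry on the left. For the second entry it is clear if $y\ge1/8$, and otherwise it follows from $d\le1/8$ and $\mu\le1/8$. Jensen's inequality applied to (10) now gives
$$e_s\ge\mathbb E^0\big[C\,(e_{s'}+\mu(1-8y_{s'}))\big].$$

Index the histories of honest play by $k=1,\dots,\tau$, and put $e_k=y_k=J_k=0$ for $k>\tau$. A report of $1$ has probability $\mu$ and is followed by $e_{k+1}\le1/4$. So on $\{\tau\ge k\}$,
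$$\mathbb E\big[e_{k+1}+\mu\mathbf 1\{\theta_k=0,\tau>k\}(1-8y_{k+1})\,\big|\,s_k\big]\le e_k+\mu/4 .$$

Sum over $k$. The expected number of $k<\tau$ with $\theta_k=0$ is at least $(1-\mu)\mathbb E\tau-1$. Thus
$$\Big(\frac34-\mu\Big)\mu\,\mathbb E\tau\le8\mu\,\mathbb E\sum_ky_k+\mu+\frac14 .$$
With $X=\mu\,\mathbb E\sum_kJ_k$ and $\mu\le1/8$, this yields $\mu\,\mathbb E\tau\le13\mu^2X/c+1$.

**Step 4.** The conditional success probability is a martingale, and report $k$ contributes conditional variance $\mu(1-\mu)J_k^2$ to it. Hence $\mu(1-\mu)\mathbb E\sum_kJ_k^2\le q(1-q)$. By Cauchy–Schwarz,
$$X^2\le\mu^2\,\mathbb E\tau\;\mathbb E\sum_kJ_k^2\le\frac87\,q(1-q)\Big(\frac{13\mu^2X}{c}+1\Big).$$
It follows that $X\le15\mu^2q(1-q)/c+1$. By Step 1, $\mathbb E\chi\le X$. ∎
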